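# Hidden Concavity in Rate Selection: Near-Minimax Regret over Fading Channels with Unimodal Throughput and Time-Varying Power

Claude

*Autonomous unpublished manuscript*

***Abstract*—A transmitter learns from ACK/NAK feedback which of $K$ rates to use, while its power is set externally to one of $P$ levels. We assume that the throughput is unimodal in the rate at every level, and that power and rate satisfy a coupling condition. The coupling condition holds in the standard outage model, on grids that are uniform in dB over fixed ranges, with no smoothness assumption on the fading law. We show that the two assumptions together force an approximate, one-sided form of concavity. Using this, we determine the minimax regret over $T$ rounds, up to a factor polylogarithmic in $KT$, for every $K\ge3$, every $P$ and every power arrival sequence. One online algorithm attains it on all sequences. In the worst case over arrivals the regret is $\tilde\Theta(\min\{\sqrt{KT},\,T^{3/5}+T^{2/3}P^{-1/3}\})$. At constant power, $T^{3/5}$ is replaced by $\sqrt T$. Thus unimodality at a single power leaves the classical $T^{2/3}$ barrier for large rate sets in place, whereas unimodality on a fine grid of powers removes it.**

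***Index Terms*—Cognitive radio networks, dynamic rate selection, contextual unimodal bandits, minimax regret, increasing differences.**

## I. Introduction

On a rapidly fading link, such as a millimeter wave (mmWave) link, channel estimates expire quickly, and the transmitter may have to choose its rate from acknowledgments alone. In a cognitive radio network its power is often outside its control as well. An energy harvesting user spends what it has just collected, and an underlay secondary user (SU) follows a changing interference limit. The SU must therefore learn a whole table of rates, one for each power.

Qureshi and Tekin [1] model this task as a contextual multi-armed bandit whose throughput is unimodal in the rate at every power. Their algorithm has logarithmic regret, with a leading term that does not grow with the number of rates $K$. Bounds of this type also appear in [2]–[4]. They concern a fixed channel and a long horizon. In [1], the leading term is a sum over the $P$ powers, and the additive constant grows with both $K$ and $P$.

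We ask what unimodality is worth at a given horizon $T$, when $K$ and $P$ may be large. At a single power it is worth nothing in the minimax sense. A flat curve with one small bump is unimodal, and finding the bump costs regret of order $\min\{\sqrt{KT},T^{2/3}\}$, as in posted pricing [5]. A similar obstruction holds for best arm identification [6].

However, [1] assumes unimodality at *every* power, and the curves at different powers come from the same channel. In the outage model, changing the power tilts the logarithm of the throughput curve. A tilted flat curve with a narrow bump has two peaks. So unimodality at nearby powers excludes narrow bumps, even if those powers never arrive. We determine how much this is worth on each arrival sequence.

Several earlier works are close to ours. In the outage model, cross-learning [7] gives regret $\tilde O(\min\{\sqrt{KT},T^{2/3}\})$ without using unimodality. Monotonicity in an i.i.d. context also leads to the exponent $2/3$ [8]. Without contexts, $\tilde O(\sqrt T)$ regret is known for concave rewards [9] and for pricing under Myerson regularity [10]; see also [11]. The exponent $3/5$ is known in contextual pricing with a twice differentiable noise law, both with [12], [13] and without [14] quadratic growth of the revenue around its peak. Those works also estimate a utility index, which has no counterpart here. We assume no concavity, differentiability or growth condition on the unknown channel.

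Some of our tools have known origins. A function that stays quasiconcave under all linear perturbations is concave; this observation is due to Crouzeix and is developed in [15]. Lemma 1 below is a quantitative analogue for finitely many nonlinear tilts. Our algorithm refines an interval by finding a good point and then bisecting on both sides, as Singla and Wang do [10]. It partitions the contexts adaptively, as in [16], [17], but with a different splitting rule.

Our contributions are as follows. All of them assume unimodality at every power together with the coupling condition of Section II. That condition is not assumed in [1], and Section V-D shows that our bounds fail without it.

- We give an algorithm whose regret is $\tilde O(\Psi)$, where $\Psi$ is an explicit function of $K$, $P$ and the histogram of the arrivals.
- For $K\ge3$ we prove a lower bound of $\Omega(\Psi)$ on every arrival sequence. It holds even if the sequence is known in advance and only the fading law is unknown. Hence neither the order of the arrivals nor a forecast of them changes the minimax regret by more than a polylogarithmic factor.
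- We evaluate $\Psi$ for constant, evenly spread and worst-case arrivals. We also obtain a gap-dependent bound whose entire dependence on $K$ is polylogarithmic and which does not grow with $P$.

## II. Problem Formulation

The power levels are indexed by $j\in[P]$ and the rates by $i\in[K]$, where $K\ge2$. Option $i$ at level $j$ has a known normalized rate $r(j,i)\in(0,1]$ and an unknown success probability $\psi(j,i)\in(0,1]$. Its throughput is $\mu(j,i)=r(j,i)\psi(j,i)$, and we put $\mu^*(j)=\max_i\mu(j,i)$.

In round $t\in[T]$, where $T\ge2$, the SU observes a level $j(t)$ and selects $i(t)$. Given everything that has happened so far, it receives an ACK with probability $\psi(j(t),i(t))$. The regret is
$$R(T)=\sum_{t=1}^T\big(\mu^*(j(t))-\mu(j(t),i(t))\big).$$
We write
$$g=\log\mu,\qquad d(j,i)=g(j,i+1)-g(j,i),\qquad \Gamma(j,i)=\log\mu^*(j)-g(j,i).$$

**Assumption 1 (unimodality).** For every $j$, the sequence $\mu(j,\cdot)$ is nondecreasing up to some index and nonincreasing after it.

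**Assumption 2 (coupling).** For a known $L\ge1$, and whenever the indices are in range,
$$d(j,i)\le\frac LK,\qquad \frac1{LPK}\le d(j+1,i)-d(j,i)\le\frac L{PK}.$$

Summing these inequalities gives, for $i\le i'$ and $j\le j'$,
$$g(j,i')-g(j,i)\le L(i'-i)/K, \tag{1}$$
$$\frac{(j'-j)(i'-i)}{LPK}\le\big[g(j',i')-g(j',i)\big]-\big[g(j,i')-g(j,i)\big]\le\frac{L(j'-j)(i'-i)}{PK}. \tag{2}$$
The throughput may be arbitrarily small, and it may fall arbitrarily fast as the rate increases.

In the following families, Assumption 2 places no restriction on the unknown part of the channel.

**Definition 1.** A *fading family* is specified by known tables $r,\psi_0$ with entries in $(0,1]$, subject to two conditions. First, $\rho=r\psi_0\ge e^{-L}$. Second, $\log\rho(j,i+1)-\log\rho(j,i)=\delta(j/P,i)$, for functions $\delta(\cdot,i):[-1,2]\to[0,L/K]$ that satisfy
$$\frac{q'-q}{LK}\le\delta(q',i)-\delta(q,i)\le\frac{L(q'-q)}K\qquad(q\le q'). \tag{3}$$
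The members of the family are the channels $\psi(j,i)=\psi_0(j,i)S_i$, with $1\ge S_1\ge\dots\ge S_K>0$ unknown.

Every member satisfies Assumption 2, since $d(j,i)=\delta(j/P,i)+\log(S_{i+1}/S_i)$.

*Example 1 (outage model).* The channel gain $G$ is i.i.d. across rounds with an unknown law. A packet sent at power $p$ succeeds exactly when its rate is at most $\log(1+pG)$. Fix $p_0,\gamma_0,a,b>0$. List the powers in decreasing order as $p_j=p_0e^{-aj/P}$, and let $\gamma_i=\gamma_0e^{bi/K}$. Option $i$ uses the rate $\log(1+p_j\gamma_i)$, normalized by the largest such rate. Then $\psi_0=1$ and $S_i=\mathbb P(G\ge\gamma_i)$, which we take to be positive.

To verify Definition 1, put $\varphi(y)=\log\log(1+e^y)$ and $y_i=\log(p_0\gamma_i)$, so that
$$\delta(q,i)=\varphi(y_{i+1}-aq)-\varphi(y_i-aq).$$
With $z=e^y$ we have $1/\varphi'=(1+z)\log(1+z)/z$. This exceeds $1$, and its derivative in $z$ is $(z-\log(1+z))/z^2>0$. Hence $0<\varphi'<1$, and $\varphi''$ is continuous and negative. By compactness, Definition 1 holds with an $L$ that depends only on $p_0\gamma_0$, $a$ and $b$. In particular, $L$ does not depend on $K$, $P$ or the law of $G$, which may have atoms.

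*Example 2 (fixed rate table).* Let $r(j,i)=e^{3(i/K-1)}$ and $\psi_0(j,i)=e^{-(2-j/P)i/K}$. This is a fading family with $\delta(q,i)=(1+q)/K$ and $L=3$. As in [1], the rates do not depend on the power and the success probabilities increase with $j$.

Throughout, $c$ and $C$ denote positive constants that depend only on $L$, and $\Lambda=\log(KT)$.

## III. The Learning Algorithm

Our algorithm is called Rate Selection via Adaptive Bands (RS-AB). It shares observations among neighboring powers for as long as they agree on the relative merit of the remaining rates.

For each power of two $\ell<2P$, including $\ell=1$, the *bands of size* $\ell$ are the nonempty sets $\{s\ell+1,\dots,(s+1)\ell\}\cap[P]$, $s=0,1,\dots$. A truncated band keeps its nominal size. There are at most $2P/\ell$ bands of size $\ell$, and the largest size has the single band $[P]$.

A *task* $(B,A,k)$ consists of a band $B$ of some size $\ell$, an interval $A=[\alpha,\beta]$ of rate indices, and a stage $k\ge0$. Its tolerance is $\varepsilon=2^{-k}$. Every task satisfies
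$$L(\ell-1)(\beta-\alpha)\le\varepsilon PK/20. \tag{4}$$
The bands of the active tasks always partition $[P]$. A task advances only in rounds with $j(t)\in B$. If $\alpha=\beta$, it uses this rate forever. Otherwise it runs a series of duels.

In each round of a *duel* with challenger $i\in A$, the SU tosses a fair coin. It uses $i$ on heads and $\alpha$ on tails. The round is a *hit* if an ACK arrives and an independent Bernoulli variable with mean $r(j(t),i(t))$ equals one. The duel ends after
$$n_k=\lceil6400\,e^{4L}4^k\log T\rceil$$
hits. If $\hat\pi$ is the fraction of hits that occurred on heads, the *score* of $i$ is $\log(\hat\pi/(1-\hat\pi))$, clipped to $[-2,L]$.

The duels of a task are organized in two steps.

1. *Grid step.* Let $\theta=1/(41L^2)$ and
$$\lambda(u)=\theta\max\big\{\varepsilon K,\ \min\{u-\alpha,\ \beta-u,\ \varepsilon PK\}\big\}.$$
Start at $u=\alpha$ and move to $\min\{\beta,\ u+\max\{1,\lfloor\lambda(u)\rfloor\}\}$ repeatedly until $\beta$ is reached. Score every point visited. A point with the highest score is the *leader*.

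2. *Bisection step.* A challenger is *accepted* if its score is at least the leader's score minus $\varepsilon/5$, and *rejected* otherwise. Regard the leader as accepted and $\beta+1$ as rejected. Bisect between them, with one duel per midpoint, until an accepted index $\beta'$ is followed by a rejected one. Obtain $\alpha'$ on the left in the same way. The output is $A'=[\alpha',\beta']$.

**Algorithm 1** RS-AB

```
Input: P, K, T, L
Initialize: OPEN([P], [1,K], 0)
for t = 1,...,T do
    Observe j(t) and find the active task (B,A,k) with j(t) in B
    if A is a single rate then use that rate
    else
        Play one round of the current duel of the task
        if this completes its last duel, with output A' then
            Deactivate the task and call OPEN(B, A', k+1)
end for

OPEN(B,A,k):
    if (4) holds then activate the task (B,A,k)
    else call OPEN(B',A,k) for each band B' in B of half the size
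```

## IV. Regret Analysis of RS-AB

### A. Preliminaries

Let $N(B)$ be the number of rounds with $j(t)\in B$, and put
$$M(\varepsilon,\ell)=\min\{K,\ \ell/(\varepsilon P)\}.$$
Consider a number $\varepsilon\in(0,1]$, a band size $\ell$, and nonnegative integers $m_B$ indexed by the bands of size $\ell$. Call this triple *feasible* if
$$\ell-1\le\varepsilon PK,\qquad\sum_Bm_B\le M(\varepsilon,\ell),\qquad m_B\le1\ \text{ whenever }\ell\ge2.$$
The complexity of the arrival sequence is
$$\Psi=\sup_{\text{feasible triples}}\ \sum_B\min\{\varepsilon N(B),\ m_B/\varepsilon\}. \tag{5}$$

Informally, $m_B$ counts the places where a peak of height $\varepsilon$ can hide from the powers in $B$. Checking these places costs $m_B/\varepsilon$, and ignoring them costs $\varepsilon N(B)$. Unimodality limits their total number to about $M(\varepsilon,\ell)$.

Each summand in (5) is subadditive in $m_B$. Also $\Psi\ge1$, as is seen by taking $\varepsilon=1$ and the largest band size.

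The following lemma is the hidden concavity. It says that the descent from a sufficiently sharp peak continues, at a comparable average slope, on at least one side.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Fix $j$ and $u<i<u'$, and put $h=u'-u$. Suppose that*
$$y:=g(j,i)-\max\{g(j,u),g(j,u')\}\ge\frac{2Lh}{PK}.$$
*Then at least one of the following holds:*
$$g(j,u')-g(j,x)\ge\frac{y(x-u')}{4L^2h}\ \text{ for all }x\ge u',\qquad\text{or}\qquad g(j,u)-g(j,x)\ge\frac{y(u-x)}{4L^2h}\ \text{ for all }x\le u.$$

*Proof.* Let $s=\lfloor yPK/(2Lh)\rfloor$. Then $s\ge1$, and hence $s\ge yPK/(4Lh)$. By (1), $y\le Lh/K$, so $s\le P/2$. Therefore $j+s\le P$ or $j-s\ge1$.

Suppose $j+s\le P$. The upper bound in (2) gives $g(j+s,u')-g(j+s,i)\le-y/2<0$. Unimodality at level $j+s$ then gives $g(j+s,x)\le g(j+s,u')$ for all $x\ge u'$. By the lower bound in (2),
$$g(j,u')-g(j,x)\ge\frac{s(x-u')}{LPK}\ge\frac{y(x-u')}{4L^2h}.$$

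Suppose $j-s\ge1$. Then (2) gives $g(j-s,i)-g(j-s,u)\ge y/2>0$. Hence $g(j-s,x)\le g(j-s,u)$ for all $x\le u$, and (2) yields the second alternative. ∎

### B. Main Results

**Theorem 1.** *Let Assumptions 1 and 2 hold. The arrivals may be arbitrary and may depend on the past. With probability at least $1-3/T$, RS-AB satisfies*
$$R(T)\le C\Lambda^5\,\Psi.$$
*If, in addition, every suboptimal pair has $\mu^*(j)-\mu(j,i)\ge\Delta>0$, then on the same event*
$$R(T)\le C\Lambda^4\min\Big\{\frac K\Delta,\ \frac1{\Delta^{3/2}}+\frac1{P\Delta^2}\Big\}. \tag{6}$$

**Theorem 2.** *Let $K\ge3$. Fix any fading family, any arrival sequence, and any algorithm, which may know both. Then some member of the family satisfies Assumption 1 and has*
$$\mathbb E[R(T)]\ge c\,\Psi.$$

For a fixed arrival sequence, let $R^*$ be the minimax expected regret. It may be taken over all channels that satisfy Assumptions 1 and 2 with the rate table of a given fading family, or only over the unimodal members of that family. Since $R(T)\le T$ and $\Psi\ge1$, in both cases
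$$c\,\Psi\le R^*\le C\Lambda^5\,\Psi\qquad(K\ge3).$$

**Corollary 1.** *Let $K\ge3$ and $T\ge32$. Up to factors between $c$ and $C\Lambda^5$, the value of $R^*$ is*

1. $\min\{\sqrt{KT},\ \sqrt T+T^{2/3}P^{-1/3}\}$, *if the power is constant;*
2. $\min\{K^{4/3}T^{1/3},\ T^{3/5}\}$, *if $P\ge T^{1/3}$ and each level arrives $T/P$ times, in any order;*
3. $\min\{\sqrt{KT},\ T^{3/5}+T^{2/3}P^{-1/3}\}$, *for the worst arrival sequence.*

The corollary is proved in Section V.

### C. Proof of Theorem 1

For a task with interval $[\alpha,\beta]$, write $D_j(i)=g(j,i)-g(j,\alpha)$. In round $t$ of a duel with challenger $i$, the conditional probability of a hit is
$$\eta_t=\tfrac12\big(\mu(j(t),\alpha)+\mu(j(t),i)\big).$$

**Lemma 2.** *With probability at least $1-3/T$, every duel of every task $(B,A,k)$ has the following properties.*

*(a) The sum of $\eta_t$ over its rounds is at most $6n_k$.*

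*(b) If it is completed, its score is within $\varepsilon/10$ of $\max\{D_j(i),-2\}$ for every $j\in B$.*

*Proof.* Index the duels by their first round, and condition on the history at that point. Let $X_t$ be the indicator of a hit. Given a hit, the coin showed heads with probability $\pi_t=\sigma(D_{j(t)}(i))$, where $\sigma(x)=1/(1+e^{-x})$.

Take sums over the rounds of the duel. For every real $z$, the processes
$$\exp\sum_t\big(\eta_t/2-X_t\big)\qquad\text{and}\qquad\exp\sum_tX_t\big(z(\mathbf 1\{\text{heads}\}-\pi_t)-z^2/8\big)$$
are supermartingales. For the first, use $e^{\eta/2}(1-(1-e^{-1})\eta)\le1$. For the second, use Hoeffding's lemma.

Apply the maximal inequality, with $z=\pm4\sqrt{\log T/n_k}$. Outside an event of probability $3/T^2$, we have $\sum_t\eta_t\le2n_k+4\log T\le6n_k$, and, if the duel is completed,
$$|\hat\pi-\bar\pi|\le\sqrt{\log T/n_k}\le\varepsilon/(80e^{2L}).$$
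Here $\bar\pi$ is the average of $\pi_t$ over the hits. A union bound over the $T$ possible first rounds gives the stated probability.

The inverse of $\sigma$, clipped to $[-2,L]$, is $4e^{2L}$-Lipschitz. So the score is within $\varepsilon/20$ of the clipped value of $\sigma^{-1}(\bar\pi)$. Moreover, $\sigma^{-1}(\bar\pi)$ lies between the smallest and largest of the numbers $D_j(i)$, $j\in B$. By (2) and (4), these differ by at most $\varepsilon/20$. Finally, $D_j(i)\le L$ by (1), and (b) follows. ∎

From now on we work on the event of Lemma 2. Call a task *valid* if, for every $j\in B$, the interval $A$ contains all optimal rates and, when $k\ge1$, every $i\in A$ has $\Gamma(j,i)\le\varepsilon$. For a task with $\alpha<\beta$, define
$$m=\big\lceil(\beta-\alpha)\min\{1,\ 1/(\varepsilon PK)\}\big\rceil. \tag{7}$$

**Lemma 3.** *The grid of a task has at most $C(k+1+m)$ points. If the task is valid, then for every $j\in B$ some grid point $u$ has $\Gamma(j,u)\le\varepsilon/10$.*

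*Proof.* Every step except the last has length at least $\max\{1,\lambda(u)/2\}$. Classify these steps by the term that attains the inner minimum in $\lambda(u)$.

- If it is $\varepsilon PK$, the length is at least $\max\{1,\theta\varepsilon PK/2\}$. There are at most $Cm$ such steps.
- If it is $u-\alpha$, the quantity $\varepsilon K+u-\alpha$ is multiplied by at least $1+\theta/4$.
- If it is $\beta-u$, the quantity $\varepsilon K+\beta-u$ is multiplied by at most $1-\theta/4$.

The last two quantities are monotone and stay in $[\varepsilon K,2K]$. So there are at most $C(k+1)$ steps of those two kinds.

Suppose the second claim fails at level $j$. Then an optimal rate $i$ lies strictly between consecutive grid points $u<u'$, and $y>\varepsilon/10$ in the notation of Lemma 1. Since $h=u'-u\ge2$, we have $h\le\lambda(u)$. By (1), $h>\varepsilon K/(10L)>\theta\varepsilon K$. This is impossible for $k=0$, where $\lambda(u)=\theta K$. Hence $k\ge1$ and
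$$h\le\theta\min\{u-\alpha,\ \beta-u,\ \varepsilon PK\}.$$

It follows that $2Lh/(PK)\le\varepsilon/20<y$, so Lemma 1 applies. It also follows that $u-\alpha$ and $\beta-u'$ are both at least $40L^2h$. By Lemma 1, one of $\Gamma(j,\alpha)$ and $\Gamma(j,\beta)$ is at least $10y>\varepsilon$. This contradicts validity. ∎

**Lemma 4.** *Every task is valid. A task with $\alpha=\beta$ incurs no regret, and any other task incurs regret at most*
$$C\Lambda^2\min\{\varepsilon N(B),\ m/\varepsilon\}. \tag{8}$$

*Proof.* The tasks of stage $0$ are valid. Suppose that a valid task is completed. Fix $j\in B$ and let $D^*=\max_iD_j(i)\ge0$.

By Lemmas 2 and 3, the leader's score is at least $D^*-\varepsilon/5$. Therefore every accepted index $i$, including the leader, satisfies
$$\max\{D_j(i),-2\}\ge D^*-\varepsilon/2>-2.$$
That is, $\Gamma(j,i)\le\varepsilon/2$. Both ends of $A'$ are accepted, so unimodality extends this bound to all of $A'$.

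By Lemma 2, a rejected challenger has a strictly smaller value of $D_j$ than the leader. By unimodality, no optimal rate lies at that challenger or beyond it. So $A'$ contains all optimal rates, and the tasks opened next are valid.

Now consider a round of a duel. Validity bounds its regret by $\varepsilon\mu^*(j(t))$; for $k=0$ this bound is trivial. The optimal rates are at least $\alpha$, so (1) gives
$$\mu^*(j(t))\le e^L\mu(j(t),\alpha)\le2e^L\eta_t.$$
The task therefore costs at most $\varepsilon N(B)$ in total. By Lemma 2(a), each of its duels costs at most $12e^L\varepsilon n_k\le C\Lambda/\varepsilon$.

A duel of stage $k$ needs at least $4^k$ rounds to finish, so only stages $k\le1+\log_4T$ occur. By Lemma 3, the number of duels in the task is at most $C(k+1+m)+2\lceil\log_2K\rceil\le C\Lambda m$. This proves (8). ∎

It remains to count tasks. Call a task *wide* if
$$\beta-\alpha\ge\frac{\varepsilon PK}{40L\ell}.$$
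The first task activated on any band is wide. Indeed, either it is the initial task on the band of largest size, or (4) has just failed at size $2\ell$ with the same $A$ and $k$.

**Lemma 5.** *Fix a stage $k$ and a size $\ell$. The sum of $m$ over all tasks of this stage and size with $\alpha<\beta$ is at most $C\Lambda M(\varepsilon,\ell)$. If $\ell\ge2$, each of these tasks has $m=1$.*

*Proof.* Tasks of the same stage have disjoint bands. We first show that the wide tasks of stage $k$ and size $\ell$ satisfy
$$\sum(\beta-\alpha)\le CK. \tag{9}$$
For $k=0$, wideness forces $\ell\ge P/(40L)$, so there are at most $C$ bands and (9) holds.

For $k\ge1$, let $z=\varepsilon PK/(40L\ell)$ and $h=\max\{1,\lfloor z/3\rfloor\}$, so that $h\ge z/6$. Consider the segments $[1+sh,\ 1+(s+1)h]$ contained in $[1,K]$. There are at most $K/h$ of them. The interval of a wide task contains at least $(\beta-\alpha)/(3h)$ segments. This is clear if $h=1$, and otherwise it follows from $\beta-\alpha\ge3h$.

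If the interval of a task contains $[u,u+h]$, validity gives $|g(j,u+h)-g(j,u)|\le\varepsilon$ throughout its band. By the lower bound in (2), two levels with this property differ by at most
$$2\varepsilon LPK/h\le480L^2\ell.$$
So each segment belongs to at most $480L^2+2$ of the tasks. Double counting proves (9).

A wide task has $\beta-\alpha\ge\max\{1,\varepsilon PK/(40L\ell)\}$. By (9), there are at most $CM(\varepsilon,\ell)$ wide tasks of stage $k$ and size $\ell$. Every task shares its band with a wide task of some stage $k'\le k$, and $M(2^{-k'},\ell)\le M(\varepsilon,\ell)$. Hence the total number of tasks of stage $k$ and size $\ell$ is at most $C(k+1)M(\varepsilon,\ell)$. This accounts for the tasks with $m=1$.

If $m\ge2$, then $\beta-\alpha>\varepsilon PK$. Such a task is wide, and (4) forces $\ell=1$. By (7) it has $m\le2(\beta-\alpha)M(\varepsilon,1)/K$. So (9) bounds the contribution of these tasks by $CM(\varepsilon,1)$. ∎

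We now complete the proof. Fix a pair $(k,\ell)$ for which some task has $\alpha<\beta$. Let $m_B$ be the value (7) of such a task on band $B$, and let $m_B=0$ if there is none.

By (4), $\ell-1\le\varepsilon PK$. Since the first task on each band is wide, $\ell/P\ge\varepsilon/(40L)$. Put $\varepsilon'=\min\{\varepsilon,\ell/P\}$. Then
$$\frac{\varepsilon}{40L}\le\varepsilon'\le\varepsilon,\qquad\ell-1\le\varepsilon'PK,\qquad M(\varepsilon',\ell)\ge\max\{1,M(\varepsilon,\ell)\}.$$
By Lemma 5, the vector $(m_B)$ is a sum of at most $C\Lambda$ integer vectors, each feasible with $(\varepsilon',\ell)$. Subadditivity gives
$$\sum_B\min\{\varepsilon N(B),m_B/\varepsilon\}\le40L\sum_B\min\{\varepsilon'N(B),m_B/\varepsilon'\}\le C\Lambda\Psi.$$
By (8), the pair $(k,\ell)$ contributes at most $C\Lambda^3\Psi$ to the regret. There are at most $C\Lambda$ stages. Each involves at most $C\Lambda$ sizes, because $\varepsilon P/(40L)\le\ell<2P$. This proves $R(T)\le C\Lambda^5\Psi$.

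For (6), note that a valid task with $\varepsilon<\Delta$ uses only optimal rates. By Lemma 5, we always have $\sum_Bm_B\le C\Lambda K$. For $\ell=1$ we also have $\sum_Bm_B\le C\Lambda/(\varepsilon P)$. For $\ell\ge2$ we also have
$$\sum_Bm_B\le\min\{C\Lambda\ell/(\varepsilon P),\ 2P/\ell\}\le C\Lambda\varepsilon^{-1/2}.$$
Multiply by $C\Lambda^2/\varepsilon$ and sum over the sizes. Summing the resulting geometric series over $\varepsilon=2^{-k}\ge\Delta$ gives (6). ∎

*Remark (blockage).* Suppose that all success probabilities in round $t$, and hence the regret of that round, are multiplied by an unobserved factor in $[0,1]$ that is fixed before the round. The factor cancels in $\pi_t$, and it multiplies $\eta_t$ and the regret equally. So Theorem 1 holds unchanged under arbitrary blockage of this form.

### D. Proof of Theorem 2

We place one testing problem in each band, on its own block of rates. Observations at other powers also carry information about that block. We arrange that collecting them costs regret.

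*Step 1: parameters.* Take a feasible triple whose value in (5) is at least $\Psi/2$, and write $M=M(\varepsilon,\ell)$. Keep either the even or the odd bands, whichever contribute more. Since $K\le4\lfloor(K-1)/2\rfloor$, we can split $(m_B)$ into four integer vectors, each with sum at most $(K-1)/2$. Keep the best of these, and discard bands with $m_BN(B)=0$. By subadditivity,
$$\sum_B\min\{\varepsilon N(B),m_B/\varepsilon\}\ge\Psi/16. \tag{10}$$

Put
$$c_0=\frac1{26L^6},\qquad h=\max\Big\{1,\Big\lfloor\frac K{3M}\Big\rfloor\Big\},\qquad w=c_0\varepsilon M,\qquad H=\frac{wh}K.$$
These choices and feasibility give
$$2h\sum_Bm_B\le K-1,\qquad\frac{c_0\varepsilon}6\le H\le c_0\varepsilon,\qquad\frac{c_0(\ell-1)}P\le w\le\frac{c_0\ell}P.$$

Call $j/P$ the *position* of level $j$. For each remaining band, choose a closed interval $I_B$ of length $w$ that contains the positions of at least $c_0N(B)/2$ of its arrivals. This is possible because $\lceil1/c_0\rceil$ such intervals cover the band. If $\ell=1$, center $I_B$ at the only position of $B$.

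*Mark* the first $\lfloor m_B/\varepsilon^2\rfloor$ rounds whose position is in $I_B$, or all such rounds if there are fewer. Their number $N_B$ satisfies
$$H^2N_B\le c_0^2m_B,\qquad HN_B\ge c\min\{\varepsilon N(B),m_B/\varepsilon\}. \tag{11}$$

Next we choose a point $\kappa_B\in I_B$ and a set $Z_B$ containing at least half of the marked rounds.

- If $m_B\ge2$, then $\ell=1$. Let $\kappa_B$ be the center of $I_B$, and let $Z_B$ contain all marked rounds.
- If $m_B=1$, consider the points at one quarter and three quarters of $I_B$. One of them is at distance at least $w/4$ from the positions of at least half of the marked rounds. Let $\kappa_B$ be that point, and let $Z_B$ consist of those rounds.

In both cases, every position outside $I_B$ is at distance at least $w/4$ from $\kappa_B$.

Let $J_B=[\kappa_B-2L^4w,\ \kappa_B+2L^4w]$, which contains $I_B$. All of $J_B$ is within $3L^4w\le3\ell/(8P)$ of a position of $B$. Since we kept only alternate bands, the intervals $J_B$ are disjoint, ordered like the bands, and contained in $[-1,2]$. If $\ell=1$, each contains just one position.

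*Step 2: channels.* Given thresholds $\tau_1,\dots,\tau_{K-1}\in[-1,2]$, define
$$S_1=1/2,\qquad S_{i+1}=S_i\,e^{-\delta(\tau_i,i)}.$$
This is a member of the family, with $\psi\le1/2$ and $\mu\ge e^{-2L}/2$. Its slopes are $d(j,i)=\delta(j/P,i)-\delta(\tau_i,i)$. By (3),
$$d(j,i)\text{ has the sign of }j/P-\tau_i,\qquad|d(j,i)|\ge\frac{|j/P-\tau_i|}{LK}. \tag{12}$$

Give each band, in increasing order, a *block* of $2hm_B$ consecutive steps $i\to i+1$. Divide the block into $m_B$ *cells* of $2h$ steps. Any steps left over at the end get threshold $2$. Each band has a state in $\{0,1,\dots,m_B\}$, which determines the thresholds of its block.

- In state $0$, all thresholds of the block equal $\kappa_B$.
- In state $a\ge1$, only cell $a$ is changed. Its first $h$ thresholds are $\kappa_B-2L^2w$, and its last $h$ are $\kappa_B+s_a$.

We choose $s_a\in[2w,2L^4w]$ so that the sum of $\delta(\tau_i,i)$ over the cell is the same as in state $0$. Such an $s_a$ exists by continuity. Indeed, by (3) the first half lowers the sum by between $2LH$ and $2L^3H$. The second half raises it by at most $2LH$ when $s_a=2w$, and by at least $2L^3H$ when $s_a=2L^4w$.

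Consequently, passing from state $0$ to state $a$ multiplies $S_i$ by $e^{\xi_a(i)}$, where $\xi_a$ vanishes outside the interior of cell $a$. Inside the cell,
$$0\le\xi_a(i)\le\frac{2L^5w}K\operatorname{dist}(i,\text{ends of cell }a)\le2L^5H. \tag{13}$$

Every combination of states satisfies Assumption 1. To see this, fix a level with position $q$. By (12), its slopes are positive on blocks whose $J_B$ lies to the left of $q$. They are negative on blocks whose $J_B$ lies to the right of $q$, and on the leftover steps. At most one block has $q\in J_B$. If that block has $m_B=1$, its thresholds are nondecreasing. If it has $m_B\ge2$, then $q=\kappa_B$, so its slopes vanish outside the changed cell and are first positive and then negative within it. In all cases, no positive slope follows a negative one.

We record two gap bounds. Suppose $B$ is in state $0$ and $|j/P-\kappa_B|\ge w/4$. By (12), $g(j,\cdot)$ is monotone along the block, and every rate $i$ in the block has
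$$\Gamma(j,i)\ge\frac w{4LK}\operatorname{dist}(i,\text{ends of the block}). \tag{14}$$
Next suppose $B$ is in state $a\ge1$ and $j/P\in I_B$. Then $g(j,\cdot)$ rises on the first half of cell $a$ and falls on the second, by at least $w/(LK)$ per step. Let $U_a$ be the set of rates at distance less than $h/2$ from the middle of that cell. By unimodality,
$$\Gamma(j,i)\ge H/(2L)\qquad\text{for all }i\notin U_a. \tag{15}$$

*Step 3: the cost of one band.* Draw the states independently. Each is $0$ with probability $1/2$, and is otherwise uniform on $\{1,\dots,m_B\}$.

Let $Y_B$ be the sum of $\Gamma(j(t),i(t))$ over the marked rounds of $B$. Let $Y'_B$ be the same sum over the rounds whose position is outside $I_B$ and whose rate is interior to the block of $B$. A round contributes to at most one $Y_B$ and at most one $Y'_B$. Since $\mu^*-\mu\ge\mu\Gamma\ge c\,\Gamma$,
$$R(T)\ge c\sum_B(Y_B+Y'_B). \tag{16}$$

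Fix a band and the states of all other bands, and drop the subscript $B$. Write $\mathbb E_a$ for expectation in state $a$. We claim that
$$\mathbb E_0[Y+Y']+\frac1m\sum_{a=1}^m\mathbb E_a[Y]\ge\frac{HN}{32L}. \tag{17}$$
We may assume $\mathbb E_0[Y']\le HN$, since otherwise (17) holds.

Let $\mathrm{KL}_a$ be the Kullback–Leibler divergence of the state-$0$ law from the state-$a$ law of the history up to the last marked round. For $x\le y=xe^\xi\le1/2$, the Bernoulli divergence satisfies
$$\mathrm{kl}(x,y)\le\frac{(y-x)^2}{y(1-y)}\le\xi^2.$$
By the chain rule [18, Ch. 15], $\mathrm{KL}_a\le\mathbb E_0\sum_t\xi_a(i(t))^2$, where the sum runs up to the last marked round.

Each of these rounds is either marked or has its position outside $I$. The functions $\xi_a$ have disjoint supports. In a marked round, (13) gives $\sum_a\xi_a(i(t))^2\le4L^{10}H^2$. In any other round, (13) and (14) give $\sum_a\xi_a(i(t))^2\le16L^{11}H\,\Gamma(j(t),i(t))$, and the left side vanishes unless the rate is interior to the block. Using (11),
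$$\sum_{a=1}^m\mathrm{KL}_a\le4L^{10}H^2N+16L^{11}H\,\mathbb E_0[Y']\le20L^{11}c_0^2\,m\le\frac m{32}.$$

Let $F_a$ be the fraction of the rounds in $Z$ whose rate lies in $U_a$. By the inequalities of Pinsker and Jensen,
$$\frac1m\sum_a\mathbb E_a[F_a]\le\frac1m\sum_a\mathbb E_0[F_a]+\frac18.$$

If $m=1$ and $\mathbb E_0[F_1]>1/2$, then (14) gives $\mathbb E_0[Y]\ge(N/4)\cdot H/(8L)$, which proves (17). In every other case $m^{-1}\sum_a\mathbb E_0[F_a]\le1/2$; for $m\ge2$ this holds because the sets $U_a$ are disjoint. Then (15) gives
$$\frac1m\sum_a\mathbb E_a[Y]\ge\frac38\cdot\frac N2\cdot\frac H{2L},$$
which again proves (17).

Average (17) over the states of the other bands and sum over $B$. By (16), (11) and (10), the regret averaged over all states is at least $c\Psi$. Some combination of states therefore has $\mathbb E[R(T)]\ge c\Psi$. ∎

*Remark (strict unimodality).* Theorem 2 also holds under the strict unimodality assumed in [1]. A slope $d(j,i)$ vanishes only when $\tau_i=j/P$. Move each such threshold slightly down if its step precedes a chosen peak of level $j$, and slightly up otherwise. The expected regret of a fixed algorithm is continuous in the thresholds.

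## V. Illustrative Results

We now evaluate $\Psi$ for three arrival patterns, which proves Corollary 1. Throughout, $K\ge3$ and $T\ge32$.

The value $V$ of a feasible triple satisfies $V\le\min\{\varepsilon T,\sum_Bm_B/\varepsilon\}$. If $\ell=1$, then $\sum_Bm_B\le1/(\varepsilon P)$. If $\ell\ge2$, then $\sum_Bm_B\le\min\{\ell/(\varepsilon P),2P/\ell\}\le\sqrt{2/\varepsilon}$. Hence
$$V\le\sqrt{KT}\ \text{ always},\qquad V\le T^{2/3}P^{-1/3}\ \text{ if }\ell=1,\qquad V\le2T^{3/5}\ \text{ if }\ell\ge2. \tag{18}$$

### A. Constant Power

Only one band of each size has arrivals, so $V\le\sqrt T$ when $\ell\ge2$. Together with (18), this gives the upper bound.

For the lower bound, take $\varepsilon=T^{-1/2}$, the smallest size $\ell\ge\varepsilon P$, and $m_B=1$ on the occupied band. This triple is feasible, so $\Psi\ge\sqrt T$. That suffices when $T<P^2$.

If $T\ge P^2$, take $\ell=1$, $m_B=\lfloor\min\{K,(T/P^2)^{1/3}\}\rfloor$ on the occupied band, and $\varepsilon=\sqrt{m_B/T}$. This triple is feasible and has value $\sqrt{m_BT}$, which proves part 1.

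### B. Evenly Spread Arrivals

Let $P\ge T^{1/3}$, and let each level arrive $T/P$ times. This includes decreasing and increasing sweeps, which are the Type I and Type II patterns of [1].

If $\ell=1$, then $V\le\min\{\varepsilon KT/P,\ 1/(P\varepsilon^2)\}\le(KT)^{2/3}/P\le K^{2/3}T^{1/3}$. If $\ell\ge2$, then $N(B)\le T\ell/P\le2\varepsilon KT$, so
$$V\le K\min\{2\varepsilon^2KT,\ 1/\varepsilon\}\le K(2KT)^{1/3}.$$
Also $V\le2T^{3/5}$ by (18). This gives the upper bound.

For the lower bound we use a construction that applies to any arrivals. Let $n=\lfloor\min\{K,T^{1/5}\}\rfloor\ge2$, and suppose that $P\ge n$ and $n^2\varepsilon\le1$. Let $\ell$ be the largest power of two not exceeding $\max\{1,n\varepsilon P\}$. Then $\ell-1\le\varepsilon PK$ and $M(\varepsilon,\ell)\ge n/2$, and there are at least $n$ untruncated bands of size $\ell$. Therefore
$$\Psi\ge\frac n{6\varepsilon}\quad\text{if }\lfloor n/2\rfloor\text{ of these bands have }N(B)\ge\frac1{2\varepsilon^2}. \tag{19}$$

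For evenly spread arrivals, take $\varepsilon=(nT)^{-1/3}$. Every untruncated band has $N(B)\ge n\varepsilon T/2=1/(2\varepsilon^2)$. So $\Psi\ge n^{4/3}T^{1/3}/6$, which proves part 2.

On a fine power grid, then, varying the power can either help or hurt. With a fixed number of rates it lowers the regret exponent from $1/2$ to $1/3$. With many rates it raises the exponent from $1/2$ to $3/5$.

### C. Worst-Case Arrivals

The upper bound is (18). If $P\le T^{1/5}$, then $T^{2/3}P^{-1/3}\ge T^{3/5}$, and constant power already attains the bound.

Otherwise, take $n$ as above and $\varepsilon=\sqrt{n/T}$. Give each of $\lfloor n/2\rfloor$ bands at least $\lfloor T/n\rfloor$ arrivals. By (19), $\Psi\ge\sqrt{nT}/6$, which proves part 3. ∎

### D. Regret Comparison

Both assumptions are needed. For $P=1$, Corollary 1 gives regret of order $\min\{\sqrt{KT},T^{2/3}\}$. This problem embeds into one with any number of levels in two ways.

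- Keep the power at level $P$, and require unimodality only at that level.
- Copy the same unimodal curve to all levels. The result is unimodal at every level and monotone in the power, as in [1]. It violates only the lower bound in the coupling condition.

Table I summarizes the comparison.

**Table I.** Worst-case regret for $K\ge T^{1/3}$, ignoring logarithmic factors

| Assumptions | Arrivals | Regret |
|---|---|---|
| Unimodal and monotone only, as in [1] | Constant | At least $T^{2/3}$ |
| Outage model without unimodality [5], [7] | Arbitrary | $T^{2/3}$ |
| Assumptions 1 and 2 (this paper) | Constant | $\sqrt T+T^{2/3}P^{-1/3}$ |
| Assumptions 1 and 2 (this paper) | Arbitrary | $T^{3/5}+T^{2/3}P^{-1/3}$ |

The last two bounds decrease with $P$. The power range is fixed, so a larger $P$ means that unimodality is known on a finer grid, which leaves less room for narrow bumps.

## VI. Conclusion

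We determined the minimax regret of rate selection, up to polylogarithmic factors, for every power arrival sequence and every number $K\ge3$ of rates. The result assumes unimodality at every power and a coupling condition that the outage model satisfies. Under these assumptions, unimodality at neighboring powers acts as a substitute for concavity, and the minimax regret is governed by the histogram of the arrivals.

RS-AB needs to know $L$ and $T$. Its constants are exponential in $L$, and we have not optimized them or the logarithmic factors. It remains open whether a Thompson sampling rule can attain the same guarantee.

## References

[1] M. A. Qureshi and C. Tekin, "Online Bayesian learning for rate selection in millimeter wave cognitive radio networks," in *Proc. IEEE Conf. Comput. Commun.*, 2020.

[2] R. Combes, A. Proutiere, D. Yun, J. Ok, and Y. Yi, "Optimal rate sampling in 802.11 systems," in *Proc. IEEE Conf. Comput. Commun.*, 2014.

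[3] R. Combes and A. Proutiere, "Unimodal bandits: Regret lower bounds and optimal algorithms," in *Proc. Int. Conf. Mach. Learn.*, 2014.

[4] M. A. Qureshi and C. Tekin, "Fast learning for dynamic resource allocation in AI-enabled radio networks," *IEEE Trans. Cogn. Commun. Netw.*, 2019.

[5] R. Kleinberg and T. Leighton, "The value of knowing a demand curve: Bounds on regret for online posted-price auctions," in *Proc. IEEE Symp. Found. Comput. Sci.*, 2003.

[6] R. Poiani, M. Jourdan, E. Kaufmann, and R. Degenne, "Best-arm identification in unimodal bandits," arXiv:2411.01898, 2024.

[7] S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni, and J. Schneider, "Contextual bandits with cross-learning," arXiv:1809.09582, 2018.

[8] S. Chatterjee and S. Sen, "Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands," arXiv:2110.10245, 2021.

[9] A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin, "Stochastic convex optimization with bandit feedback," in *Adv. Neural Inf. Process. Syst.*, 2011.

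[10] S. Singla and Y. Wang, "Bandit sequential posted pricing via half-concavity," arXiv:2312.12794, 2023.

[11] R. Paes Leme, B. Sivan, Y. Teng, and P. Worah, "Pricing query complexity of revenue maximization," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2023.

[12] Y. Wang and B. Chen, "Tight regret bounds in contextual pricing with semi-parametric demand learning," preprint, 2025.

[13] Y. Fan, Y. Han, J. Lv, X. Xu, and Z. Zhou, "Harnessing unimodality in semiparametric contextual pricing via oracle price map learning," arXiv:2605.15411, 2026.

[14] X. Gong, Z. Zhang, Z. Miao, and J. Zhang, "Minimax-optimal semiparametric contextual dynamic pricing with multimodal revenue," arXiv:2608.03142, 2026.

[15] E. N. Barron, R. Goebel, and R. R. Jensen, "Functions which are quasiconvex under linear perturbations," *SIAM J. Optim.*, vol. 22, no. 3, 2012.

[16] V. Perchet and P. Rigollet, "The multi-armed bandit problem with covariates," *Ann. Statist.*, vol. 41, no. 2, 2013.

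[17] A. Slivkins, "Contextual bandits with similarity information," *J. Mach. Learn. Res.*, vol. 15, 2014.

[18] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.
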